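# Almost Every Sampling Pattern Admits an Ill-Posed Ground Truth in Each Fixed Rank $r\ge 2$, with Application to Capped Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for nonconvex alternating minimization usually assume bounded iterates, and it has been suggested that this assumption holds with high probability in applications. We examine it for the recovery of a real $n\times n$ matrix from incomplete noisy entries. Fix $r\ge2$, $\delta>0$ and $p_0<1$, and observe each entry independently with probability $p$, where $C\log n/n\le p\le p_0$ and $C=C(r,\delta,p_0)$. We prove that, with probability tending to one, the sampling pattern has the following property. For every noise law with a density there is a rank-$r$ ground truth, depending on the pattern and the law, for which the rank-$r$ least-squares problem has no minimizer with probability at least $1-\delta$. It then has no stationary point that fits the data as well as the truth does. For capped-norm robust principal component analysis, with small noise and a lower bound on the price of outliers, the same construction leaves no global minimizer. The unified Bregman alternating minimization algorithm then diverges to infinity even when it is started at the ground truth. The proof embeds any prescribed number of real cusps in a random pattern.

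## 1. Introduction

Recovering a low-rank matrix from some of its entries is a basic task in imaging and data science, and it is usually treated by nonconvex optimization. Let $\Omega\subset[n]\times[n]$ be the sampling pattern, let $P_\Omega:\mathbb R^{n\times n}\to\mathbb R^\Omega$ be the restriction to $\Omega$, and let $B\in\mathbb R^\Omega$ be the data. The simplest model is

$$\min_X\ \{\,\|P_\Omega X-B\|^2\ :\ \operatorname{rank}X\le r\,\}.\tag{1.1}$$

When some observations are outliers, one may use the capped-norm robust principal component analysis (RPCA) of Sun, Xiang and Ye [16]. In the form considered by He and Zhang [8], it minimizes

$$\Phi(X,Y):=\sum_i\min\{\sigma_i(X),\kappa_1\}+\tau\sum_{i,j}\min\{|Y_{ij}|,\kappa_2\}+\frac1{2\lambda}\|P_\Omega(X+Y)-B\|^2,\tag{1.2}$$

where $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are the singular values. Both capped terms are differences of convex (DC) functions.

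For generalized DC programs such as (1.2), He and Zhang [8] proposed the Unified Bregman Alternating Minimization Algorithm (UBAMA). As in [1, 3], their convergence theorem uses the Kurdyka–Łojasiewicz property and assumes that the iterates are bounded. The first hypothesis is automatic for semialgebraic models. The second is not, since (1.2) is not coercive. In [8, Section 4], the practical success of such methods is taken as a sign that boundedness may hold with high probability. This raises a more basic question: with random sampling and random noise, do these models have solutions with high probability?

Exceptional data without a solution are well known. Gillis and Glineur [6, Example 2] give a $2\times2$ instance of (1.1). Tanner, Thompson and Vary [17] construct families of such instances for completion and RPCA, observe diverging algorithms, and leave the size of the exceptional set open. For real tensors, de Silva and Lim [5] proved that this set can have positive volume. Over $\mathbb C$, Qi, Michałek and Lim [14] proved that it is null, including for completion problems, and they use the cusp $y^2=x^3$ to illustrate how the real case differs. On random patterns, recovery theorems such as [4, 9] are positive, but they assume an incoherent ground truth.

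In this paper, we show that random sampling and random noise alone do not secure existence. Fix $r\ge2$ and $\delta>0$, and let the sampling rate lie between $C\log n/n$ and a constant $p_0<1$. Up to the constant $C$, the lower end is the rate needed to observe every row. With probability tending to one, the pattern has the following two properties.

- For every noise law with a density, there is a rank-$r$ ground truth for which, with probability at least $1-\delta$, problem (1.1) has no minimizer and no stationary point with residual below a prescribed bound (Theorem 4.5).
- If $n\tau\kappa_2\ge2^{r+2}(r+1)\kappa_1$ and the noise is small, there is a rank-$r$ ground truth for which, with probability close to one, (1.2) has no minimizer and UBAMA diverges from the ground truth itself (Theorem 5.2).

The ground truth is chosen after the pattern and the noise law, and we give no bound on its norm. We claim nothing about incoherent matrices or about matrices chosen independently of the pattern.

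The proof places the rows of the matrix on many different scales. A 6-cycle of observed entries forces one scale to be nearly the geometric mean of two others. Four such cycles produce a cusp, which fixes the sign of a small parameter. Noise that favours the opposite sign pushes the fitted matrix to infinity. With $N$ cusps, the signs can be chosen so that the noise agrees with all of them with probability at most $2^{-N}$. Encoding arithmetic by incidences is a classical idea of von Staudt and Mnëv [13].

The rest of the paper is arranged as follows. Section 2 collects notation and two lemmas on stable completion. Section 3 presents the construction and finds it in random patterns. Section 4 analyzes (1.1), and Section 5 treats (1.2) and UBAMA. Section 6 concludes.

## 2. Preliminaries

Throughout, $r\ge2$ is fixed and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $X[I,J]$ for a submatrix. A pattern is regarded as a bipartite graph on the rows and columns, and $N_j$ denotes the set of neighbours of column $j$. For a row vector $u=(u_1,u_2)$ we put $u^\perp=(-u_2,u_1)^\top$.

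We use the following facts from [2, Chapter 2]. Sets defined by first-order formulas over the reals are semialgebraic. Semialgebraic maps do not increase dimension. A nonempty semialgebraic set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$. A dense semialgebraic set contains a dense open set, so finitely many dense semialgebraic conditions can be met simultaneously.

**Definition 2.1.** A matrix $X$ of rank at most $r$ is *stationary* for (1.1) if $E:=P_\Omega^*(P_\Omega X-B)$ satisfies $EX^\top=0$ and $X^\top E=0$. We call $\|E\|$ its *residual*.

Every local minimizer is stationary, as is seen by varying $X$ to $(I+Z)X$ and $X(I+Z)$. If $X$ has rank $r$, stationarity says that $E$ is orthogonal to the tangent space at $X$ of the manifold of rank-$r$ matrices.

**Definition 2.2.** A rank-$r$ matrix $Z$ is *stable* for a pattern $\Gamma$ if there is a constant $C$ such that $\|Z'-Z\|\le C\|P_\Gamma(Z'-Z)\|$ whenever $\operatorname{rank}Z'\le r$ and $\|P_\Gamma(Z'-Z)\|$ is small enough.

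**Lemma 2.3.** *Let $Z$ have rank $r$, and let $Z[I,J]$ be stable for the restricted pattern. Suppose that a column $j\notin J$ is observed in a set $S\subset I$ of $r$ rows with $\operatorname{rank}Z[S,J]=r$. Then $Z[I,J\cup\{j\}]$ is stable. The same holds for adding a row.*

*Proof.* Choose $S'\subset J$ with $Z[S,S']$ invertible. If $Z'$ has rank at most $r$ and is close to $Z$ on the observed entries, then $Z'[I,j]=Z'[I,S']\,Z'[S,S']^{-1}Z'[S,j]$. This is a smooth function of entries that are already controlled. ∎

The next lemma supplies stable blocks in sparse patterns. Its viewpoint is that of rigidity theory [10, 15]. The partition device is in the spirit of [11], and the last step resembles affine rigidity [7].

**Lemma 2.4.** *Let $\Gamma\subset K\times C$. Suppose that there are partitions $K=K^1\cup\dots\cup K^r$ and $C=C^1\cup\dots\cup C^{r+1}$ into nonempty sets such that $\Gamma$ induces a connected graph on each $K^\mu\cup C^\nu$. Then $UV$ is stable for a dense set of pairs $(U,V)\in\mathbb R^{K\times r}\times\mathbb R^{r\times C}$.*

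*Proof.* Put $C'=C\setminus C^{r+1}$. Let $\mathcal M$ be the manifold of rank-$r$ matrices on $K\times C'$, let $d=\dim\mathcal M$, and let $P$ be the restriction to $\Gamma\cap(K\times C')$.

Consider the special factors with $U_i=e_\mu^\top$ on $K^\mu$ and $V_j=e_\nu$ on $C^\nu$ for $\nu\le r$. On $K^\mu\times C^\nu$, a tangent vector has entries $(\dot U_i)_\nu+(\dot V_j)_\mu$. If these vanish on $\Gamma$, connectivity makes them vanish everywhere. Thus $P|_{\mathcal M}$ is an immersion at this point, and hence for all factors outside a proper algebraic set. Consequently, the set $\mathcal B\subset\mathcal M$ where $P$ is not an immersion, or where some $r$ rows are dependent, has dimension less than $d$.

Let $\Sigma$ consist of $P(\mathcal B)$ and of all limits of $PZ_k$ along sequences $Z_k\in\mathcal M$ with no cluster point in $\mathcal M$. These limits lie in a projection of $\overline{\mathcal G}\setminus\mathcal G$, where
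$$\mathcal G=\{(Z/(1+\|Z\|),PZ):Z\in\mathcal M\}.$$
Hence $\dim\Sigma<d$. For a dense set of factors, $Z=UV[:,C']$ therefore satisfies $PZ\notin\Sigma$. The fibre $F$ of $P|_{\mathcal M}$ through such a $Z$ is compact and discrete, so it is finite, and it avoids $\mathcal B$. Moreover, every sequence of matrices of rank at most $r$ whose images tend to $PZ$ has a subsequence converging to a point of $F$. For matrices of lower rank, this follows by perturbing them into $\mathcal M$.

Next consider the linear system $f_i=U_ia_j$, for $(i,j)\in\Gamma$ with $j\in C^{r+1}$, in the unknowns $f\in\mathbb R^K$ and $a_j\in\mathbb R^r$. For the special $U$, connectivity shows that all solutions have the form $a_j\equiv a$, $f=Ua$. The same is then true outside a proper algebraic set of $U$, and we take $U$ there.

Let $\tilde Z\in F\setminus\{Z\}$. Its column space differs from that of $U$, because every column has $r$ observed entries in independent rows. By the preceding paragraph, there is $j\in C^{r+1}$ for which the $r$-dimensional column spaces of $\tilde Z[N_j,C']$ and $U[N_j,:]$ differ. For $V_j$ outside a proper subspace, the matrix $[\,\tilde Z[N_j,C'],\ U[N_j,:]V_j\,]$ has rank $r+1$. We impose this for each of the finitely many $\tilde Z$.

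Now take matrices of rank at most $r$ on $K\times C$ whose observed entries tend to those of $UV$. Their blocks on $K\times C'$ cannot accumulate at any $\tilde Z\ne Z$, so they tend to $Z$. Since $P$ is an immersion at $Z$, the linear estimate holds on $K\times C'$. The formula in the proof of Lemma 2.3 extends it to $C^{r+1}$. ∎

## 3. The layered construction

In this section, we first describe the combinatorial structure that we need and show that random patterns contain it. We then attach to it a family of matrices of rank at most $r$.

Fix $N\ge1$ and put $D=5N$. For $\ell=1,\dots,N$ and $o=5(\ell-1)$, the $\ell$-th *group* consists of the four *triples*

$$(o,o+1,o+2),\quad(o+1,o+2,o+3),\quad(o+3,o+4,o+5),\quad(o,o+3,o+5).\tag{3.1}$$

**Definition 3.1.** A pattern $\Omega$ is *$N$-layered* if the rows can be partitioned into sets $I_0,\dots,I_D$, and disjoint column sets $J_0,\dots,J_D$ can be chosen, with the properties below. Members of $I_a$ and $J_a$ have *level* $a$, written $\operatorname{lev}(\cdot)=a$.

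1. *Cores.* There are $K_a\subset I_a$ and $C_a\subset J_a$ such that $\Omega\cap(K_a\times C_a)$ satisfies the hypothesis of Lemma 2.4. Columns in $C_a$ have no neighbour of level less than $a$. Also, $|C_0|\ge2^{-r-2}n+r|K_0|$.
2. *Degrees.* Each column in $J_a$ has at least $r$ neighbours in $K_a$. Each row of level at least $a$ has at least $r$ neighbours in $C_a$. Every column of $\Omega$ has at least $r$ neighbours.
3. *Pins.* For each $a\ge1$, there are three columns in $J_a$ with exactly one neighbour of smaller level each. These neighbours are three distinct rows of level $0$.
4. *Hexagons.* For each triple $(a,b,c)$ there are rows $i_1\in I_b$, $i_2,i_3\in I_a$ and columns $j_1,j_3\in J_c$, $j_2\in J_b$. The neighbours of smaller level of $j_1$, $j_2$, $j_3$ are exactly $\{i_1,i_2\}$, $\{i_2,i_3\}$, $\{i_1,i_3\}$, respectively.
5. *Pivots.* There are sets $R_*\subset I_D$ and $C_*\subset J_0$ of size $r-2$.

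The cores, hexagons, pin columns and pivots are pairwise disjoint, and the pin rows lie in no hexagon. The set $J=\bigcup_aJ_a$ consists of the columns just listed. We call these columns *active* and all others *passive*. Rows that are neither pivots nor in a hexagon are *ordinary*.

**Lemma 3.2.** *For every $N$ and $p_0<1$ there is $C=C(r,N,p_0)$ with the following property. If each position belongs to $\Omega$ independently with probability $p\in[C\log n/n,\,p_0]$, then $\Omega$ is $N$-layered with probability tending to one, uniformly in $p$.*

*Proof.* The symbol $c_1$ denotes positive constants that depend only on $r,N,p_0$ and may change from line to line. Put $\bar m=\lceil1/p\rceil$, so that $2\le\bar m=o(n)$. Reserve disjoint *pools* of $\bar m$ rows each:

- $r$ pools $K_a^\mu$ of level $a$, whose union is $K_a$;
- three pools of level $0$ for the pins;
- three pools of levels $b,a,a$ for each triple $(a,b,c)$.

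All remaining rows receive level $D$, and we choose $R_*$ among them. Only $O(\bar m)$ rows have level less than $D$, so a column avoids any given set of them with probability at least $c_1$. A column meets a given pool with probability at least $1-e^{-1}$. Call it *$a$-regular* if it meets every $K_a^\mu$.

Split half of the columns into $r+1$ nearly equal batches for $C_0$. Split the other half into nearly equal batches: $r+1$ for each $C_a$ with $a\ge1$, one for each pin, three for each triple, and one for $C_*$. Every batch has at least $c_1n$ columns.

Let $C_a^\nu$ consist of the $a$-regular columns in its batch that have no neighbour of level less than $a$. For $S\subset K_a^\mu$ with $1\le|S|\le\bar m/2$, a column of this batch lies in $C_a^\nu$ and meets both $S$ and $K_a^\mu\setminus S$ with probability at least $c_1p|S|$. Hence the graph on $K_a^\mu\cup C_a^\nu$ is disconnected with probability at most
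$$\sum_{k\ge1}n^ke^{-c_1npk},$$
which tends to zero for large $C$. The bound on $|C_0|$ follows from the law of large numbers, since $(1-e^{-1})^r/2>2^{-r-2}$ and $|K_0|=o(n)$.

Core rows have $r$ neighbours in $C_a$ by connectivity. For any other row of level at least $a$, the number of neighbours in $C_a$ is binomial with mean at least $c_1np$. Column degrees are binomial with mean $np$. Chernoff's inequality and a union bound show that all these numbers are at least $r$ with probability tending to one.

A column in a pin batch is $a$-regular and has exactly one neighbour of smaller level, in the prescribed pool, with probability at least $c_1$. So all pins exist with probability tending to one, as do $r-2$ columns for $C_*$ that are $0$-regular.

Finally, fix a triple. For a pair of rows from two of its pools, count the columns in the corresponding batch that are regular at the required level and have exactly this pair as their neighbours of smaller level. The mean $\mu_\nu\ge c_1np^2$ of this count depends only on the batch $\nu\in\{1,2,3\}$. Its second moment is at most $\mu_\nu^2+\mu_\nu$. For two different pairs, the expected product of the counts is at most $\mu_\nu^2$, because a column serves at most one pair. The three batches are independent. With $\mu=\min_\nu\mu_\nu$, the number $H$ of hexagons therefore satisfies

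$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le1+\frac3{\bar m^2\mu}+\frac3{\bar m^3\mu^2}+\frac1{\bar m^3\mu^3}.$$

Since $\bar m\mu\ge c_1np\to\infty$, Chebyshev's inequality gives $H>0$ with probability tending to one. ∎

From now on, $\Omega$ is a fixed $N$-layered pattern. Our family depends on a parameter vector $\omega$, which consists of:

- a vector $\hat u_i\in\mathbb R^{1\times(r-2)}$ for each row and a vector $\hat v_j\in\mathbb R^{r-2}$ for each active column;
- a vector $u_i\in\mathbb R^{1\times2}$ for each ordinary row and a vector $v_j\in\mathbb R^2$ for each core column;
- two numbers $y,m$ for each pin;
- numbers $x_1,x_2,x_3,y_1,y_2,y_3,\alpha,\pi_2,\pi_3,m_{21},m_{22},m_{33},\rho$ for each hexagon;
- a vector $t\in\mathbb R^N$, and a vector $w_j\in\mathbb R^r$ for each passive column.

When $r=2$, the hatted vectors and the pivots are absent. We work near a *base point* $\omega^\circ$. At this point, $t$, all $w_j$ and all the $m$'s vanish, all the $x$'s, $y$'s and $\rho$'s equal $1$, and $(\pi_2,\pi_3)=(1,2)$. The remaining base values are fixed in Assumption 4.1. A superscript $\circ$ denotes the value at $\omega^\circ$.

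**Scales.** Fix sign vectors $\gamma,\varsigma\in\{\pm1\}^N$. In the $\ell$-th group, let $\rho_1,\dots,\rho_4$ belong to the triples (3.1), in that order. Define

$$\begin{aligned}&q_{o+1}=t_\ell,\qquad q_{o+2}=\rho_1t_\ell,\qquad q_{o+3}=\rho_1\rho_2t_\ell,\\&q_{o+4}=\varsigma_\ell\,\rho_1(\rho_2\rho_4/\rho_3)^{1/2}|t_\ell|^{3/2},\qquad q_{o+5}=\rho_3q_{o+4}.\end{aligned}\tag{3.2}$$

Put $z_0=1$ and $z_a=q_1\cdots q_a$. For $b\ge a$, the symbol $z_b/z_a$ means $q_{a+1}\cdots q_b$, which is a $C^1$ function of $\omega$.

We call $\omega$ *admissible* if it is near $\omega^\circ$ and $\gamma_\ell t_\ell>0$ for all $\ell$. For a hexagon, put $\chi=\gamma_\ell\rho$ if it is the fourth one of group $\ell$, and $\chi=\rho$ otherwise. By (3.2), every admissible $\omega$ satisfies

$$z_az_c/z_b^2=\chi\qquad\text{for each triple }(a,b,c).\tag{3.3}$$

**The remaining vectors.** Pivots have $u_i=0$ and $v_j=0$. For a pin $(i,j)$ with $\operatorname{lev}j=a$, put

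$$v_j=y\,u_i^\perp+z_a\,m\,u_i^\top/\|u_i\|^2.\tag{3.4}$$

For the hexagon of $(a,b,c)$, put $\theta=z_b/z_a$, $u_{i_\mu}=x_\mu(1,\alpha_\mu)$ and $v_{j_\nu}=y_\nu(-\beta_\nu,1)^\top$, where

$$\begin{aligned}&\alpha_1=\alpha,&&\alpha_2=\alpha+\theta\pi_2,&&\alpha_3=\alpha+\theta\pi_3,\\&\beta_1=\alpha_2-\tfrac{z_c}{z_a}m_{21},&&\beta_2=\alpha_2-\theta m_{22},&&\beta_3=\alpha_3-\tfrac{z_c}{z_a}m_{33}.\end{aligned}\tag{3.5}$$

**Active columns.** For admissible $\omega$ and $j\in J$, define

$$\mathcal X(\omega)_{ij}=\frac{z_{\operatorname{lev}i}}{z_{\operatorname{lev}j}}\,u_iv_j+\hat u_i\hat v_j.\tag{3.6}$$

The positions with $j\in J$ and $\operatorname{lev}i\ge\operatorname{lev}j$ form the *staircase*. There (3.6) is $C^1$ on a full neighbourhood of $\omega^\circ$. The other observed positions in active columns are the pins and the hexagon edges. On a pin, the first term of (3.6) equals $m$. On a hexagon edge $(i_\mu,j_\nu)$, it equals $x_\mu y_\nu m_{\mu\nu}$, where (3.3) and (3.5) give

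$$m_{32}=\pi_3-\pi_2+m_{22},\qquad m_{11}=-\frac{\pi_2}\chi+\theta m_{21},\qquad m_{13}=-\frac{\pi_3}\chi+\theta m_{33}.\tag{3.7}$$

These expressions are also $C^1$ near $\omega^\circ$.

**Passive columns.** Let $U(\omega)$ be the $n\times r$ matrix with rows $(z_{\operatorname{lev}i}u_i,\hat u_i)$. We have no control over the neighbours of a passive column, but the next lemma shows that none is needed.

**Lemma 3.3.** *Suppose that $u_i^\circ$ and $u_{i'}^\circ$ are independent for any two non-pivot rows that are not in a common hexagon. For each passive column $j$, there is a $C^1$ matrix function $F_j=[\,f,\ f',\ (\hat u_i)_{i\in N_j}\,]$ near $\omega^\circ$ with the following properties. The columns $f,f'$ are independent and involve neither the hatted vectors nor the $w$'s. For admissible $\omega$, we have $F_j=U[N_j,:]\,Q_j$ with $Q_j$ invertible and smooth in $\omega$.*

*Proof.* Column $j$ has at least two non-pivot neighbours. Let $i$ be one of least level. For any other such neighbour $i'$ and admissible $\omega$, we claim that

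$$z_{\operatorname{lev}i'}\det(u_i,u_{i'})=z_{e(i')}\Delta_{i'},$$

where $e(i')$ is a level and $\Delta_{i'}$ is $C^1$ and nonzero near $\omega^\circ$.

If $i,i'$ are not in a common hexagon, take $e(i')=\operatorname{lev}i'$. Otherwise they lie in the hexagon of some $(a,b,c)$, and $i$ has level $a$. By (3.5), the determinant is $\theta$ times a nonvanishing factor. Since $z_a\theta=z_b$ and $z_b\theta=z_c/\chi$, the claim holds with $e(i')=b$ or $e(i')=c$.

Choose $i^*$ with $e(i^*)$ least, and write
$$z_{\operatorname{lev}i'}u_{i'}=f_{i'}\,z_{\operatorname{lev}i}u_i+f'_{i'}\,z_{\operatorname{lev}i^*}u_{i^*}.$$
Taking determinants and inner products with $u_i$ gives

$$f'_{i'}=\frac{z_{e(i')}}{z_{e(i^*)}}\frac{\Delta_{i'}}{\Delta_{i^*}},\qquad \|u_i\|^2f_{i'}=\frac{z_{\operatorname{lev}i'}}{z_{\operatorname{lev}i}}\langle u_{i'},u_i\rangle-f'_{i'}\frac{z_{\operatorname{lev}i^*}}{z_{\operatorname{lev}i}}\langle u_{i^*},u_i\rangle.$$

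Every quotient of $z$'s here is a product of $q$'s, so both coefficients are $C^1$. The pair $(f,f')$ equals $(1,0)$ at $i$, $(0,1)$ at $i^*$, and $(0,0)$ at pivots. Finally, take $Q_j=\operatorname{diag}(A^{-1},I)$, where $A$ has rows $z_{\operatorname{lev}i}u_i$ and $z_{\operatorname{lev}i^*}u_{i^*}$. ∎

We complete $\mathcal X(\omega)$ by giving it the passive columns $UQ_jw_j$, whose observed parts are $F_jw_j$. All columns of $\mathcal X(\omega)$ lie in the range of $U$. Thus $\mathcal X$ is a smooth map from the open set of admissible parameters to matrices of rank at most $r$.

By the formulas above, $P_\Omega\mathcal X$ extends to a $C^1$ map $\Theta^{\gamma,\varsigma}$ on a full neighbourhood of $\omega^\circ$. We put
$$M^\gamma:=\Theta^{\gamma,\varsigma}(\omega^\circ).$$
This vector does not depend on $\varsigma$, and it vanishes on the passive columns.

**Remark 3.4.** The four relations (3.3) in group $\ell$ give $q_{o+4}^2\approx\gamma_\ell t_\ell^3$. This is the cusp mentioned in Section 1, and $\varsigma_\ell$ selects one of its two branches. As $t\to0$, the observed entries converge while unobserved entries outside the staircase blow up.

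## 4. Ill-posedness analysis

In this section, we show that our family contains every completion of data near $M^\gamma$, and we deduce the result for (1.1). We begin by fixing the base point.

**Assumption 4.1.** The base point satisfies the following conditions.

1. The hypothesis of Lemma 3.3 holds, and the vectors $v_j^\circ$ of core columns are pairwise independent. The square matrices $\hat u^\circ_{R_*}$ and $\hat v^\circ_{C_*}$ are invertible.
2. In each core, any $r$ of the vectors $(u_i^\circ,\hat u_i^\circ)$ are independent, and so are any $r$ of the vectors $(v_j^\circ;\hat v_j^\circ)$. The block $(u_i^\circ v_j^\circ+\hat u_i^\circ\hat v_j^\circ)_{K_a\times C_a}$ is stable.
3. Each $F_j(\omega^\circ)$ has rank $r$, for every $\gamma$.
4. For every $C'\subset C_0$ with $|C'|=r|K_0|$, the observed part of the base block on $K_0\times C'$ is not a limit of observed parts of matrices of rank less than $r$.

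Such a base point exists, because each condition is semialgebraic and holds on a dense set. This is clear for condition 1, and condition 2 follows from Lemma 2.4. For condition 3, we append generic columns to $f,f'$ and use $|N_j|\ge r$. For condition 4, fix the row vectors as in condition 2. The observed entries then depend linearly and injectively on the $r|C'|$ coordinates of the column vectors. The set to be avoided has dimension at most $(r-1)(|K_0|+|C'|)<r|C'|$.

By condition 2, the degree bounds and Lemma 2.3, each strip $(I_a\cup\dots\cup I_D)\times J_a$ of the base staircase is stable.

**Lemma 4.2.** *Let $\operatorname{rank}X\le r$, and suppose that $\varepsilon:=\|P_\Omega X-M^\gamma\|$ is small enough. Then $X$ has rank $r$, and $X=\mathcal X(\omega)$ for some $\varsigma$ and some admissible $\omega$ with $\|\omega-\omega^\circ\|=O(\varepsilon)$. The implied constant depends only on $\Omega$ and $\omega^\circ$.*

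*Proof.* By stability of the strips, all staircase entries of $X$ are within $O(\varepsilon)$ of their base values. In particular, $X[:,J]$ has rank $r$.

*Step 1: reduction to rank two.* The submatrices $X[:,C_*]$ and $X[R_*,J]$ lie in the staircase. Hence

$$\hat u:=X[:,C_*](\hat v^\circ_{C_*})^{-1}=\hat u^\circ+O(\varepsilon),\qquad\hat v:=\hat v^\circ_{C_*}X[R_*,C_*]^{-1}X[R_*,J]=\hat v^\circ+O(\varepsilon).$$

The Schur complement $X':=X[:,J]-\hat u\hat v$ has rank two and vanishes on the pivot rows and columns. Its entries are $u_i^\circ v_j^\circ+O(\varepsilon)$ if $\operatorname{lev}i=\operatorname{lev}j$, and $O(\varepsilon)$ if $\operatorname{lev}i>\operatorname{lev}j$.

*Step 2: the scales.* Write $X'_{ij}=u_i'v_j'$ with two-dimensional factors. Choose two rows in each $K_a$, and define a $2\times2$ matrix $G_a$ by requiring $u_i'=u_i^\circ G_a$ for these rows. Then $G_av_j'=v_j^\circ+O(\varepsilon)$ for $j\in J_a$. Using two core columns, we see that $G_a$ is invertible and that $u_i'G_a^{-1}=u_i^\circ+O(\varepsilon)$ for $i\in I_a$.

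Normalize the factorization so that $G_0=I$. The entries with $\operatorname{lev}i>\operatorname{lev}j$ give

$$G_aG_b^{-1}=O(\varepsilon)\qquad(b<a).\tag{4.1}$$

In particular, $\|G_a^{-1}\|\ge1$. For a pin $(i,j)$ of level $a$, we have $X'_{ij}=O(\varepsilon)$ and $v_j^\circ=(u_i^\circ)^\perp$. Therefore

$$u_i^\circ\,G_a^{-1}(u_i^\circ)^\perp=O(\varepsilon\|G_a^{-1}\|).$$

A $2\times2$ matrix with three pairwise independent left eigenvectors is scalar. So the three pins place $G_a^{-1}$ within $O(\varepsilon\|G_a^{-1}\|)$ of a scalar matrix. Thus $G_a=z_a(I+O(\varepsilon))$ with $z_a\ne0$ and $z_0=1$. Put

$$u_i=u_i'/z_{\operatorname{lev}i},\qquad v_j=z_{\operatorname{lev}j}v_j',\qquad q_a=z_a/z_{a-1}.$$

Then $u_i=u_i^\circ+O(\varepsilon)$ and $v_j=v_j^\circ+O(\varepsilon)$, and (4.1) gives $q_a=O(\varepsilon)$. The active columns of $X$ have the form (3.6). Each pin satisfies (3.4) with $m=X'_{ij}=O(\varepsilon)$ and $y=1+O(\varepsilon)$.

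*Step 3: the hexagons.* Fix a triple $(a,b,c)$, and let $\chi^\circ=\pm1$ be its base value of $\chi$. Write $u_{i_\mu}=x_\mu(1,\alpha_\mu)$ and $v_{j_\nu}=y_\nu(-\beta_\nu,1)^\top$. On the six edges, put $m_{\mu\nu}=X'_{i_\mu j_\nu}/(x_\mu y_\nu)$. All these numbers are within $O(\varepsilon)$ of their base values. Now define

$$\theta=z_b/z_a,\qquad\chi=z_az_c/z_b^2,\qquad\alpha=\alpha_1,\qquad\pi_\mu=(\alpha_\mu-\alpha_1)/\theta\quad(\mu=2,3).$$

With these definitions, (3.5) and (3.7) are identities. The base values of $m_{32},m_{11},m_{13}$ are $1,-\chi^\circ,-2\chi^\circ$. So (3.7) yields

$$\pi_3-\pi_2=1+O(\varepsilon),\qquad\pi_2/\chi=\chi^\circ+O(\varepsilon),\qquad\pi_3/\chi=2\chi^\circ+O(\varepsilon).$$

Subtracting the second relation from the third and using the first, we obtain $\chi=\chi^\circ+O(\varepsilon)$. It follows that $\pi_2=1+O(\varepsilon)$, $\pi_3=2+O(\varepsilon)$ and $\rho:=\chi/\chi^\circ=1+O(\varepsilon)$.

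*Step 4: the signs.* In group $\ell$, put $t_\ell=q_{o+1}$. The first three triples give $q_{o+2}=\rho_1t_\ell$, $q_{o+3}=\rho_1\rho_2t_\ell$ and $q_{o+5}=\rho_3q_{o+4}$. The fourth gives

$$\rho_3\,q_{o+4}^2=\gamma_\ell\,\rho_1^2\rho_2\rho_4\,t_\ell^3.$$

Since $q_{o+4}$ is real and nonzero, $\gamma_\ell t_\ell>0$. So (3.2) holds with $\varsigma_\ell=\operatorname{sign}q_{o+4}$.

*Step 5: the passive columns.* The active columns already have rank $r$, so every column of $X$ lies in the range of $U$. A passive column thus equals $UQ_jw_j$ for some $w_j$. Its observed part $F_jw_j$ is $O(\varepsilon)$, and condition 3 of Assumption 4.1 gives $w_j=O(\varepsilon)$. ∎

Next we show that, to first order, each $t_\ell$ is a linear function of the data, and that this function does not depend on the signs.

**Lemma 4.3.** *There are nonzero vectors $d_1,\dots,d_N\in\mathbb R^\Omega$ such that, for all $\gamma$ and $\varsigma$, each $d_\ell$ lies in the range of $D\Theta^{\gamma,\varsigma}(\omega^\circ)$ and*

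$$\langle d_\ell,\,D\Theta^{\gamma,\varsigma}(\omega^\circ)\dot\omega\rangle=\dot t_\ell\qquad\text{for every }\dot\omega.\tag{4.2}$$

*Proof.* Let $L^\gamma$ be the part of $D\Theta^{\gamma,\varsigma}(\omega^\circ)$ on the active columns. It does not depend on $\varsigma$, because $|t_\ell|^{3/2}$ and its derivative vanish at zero.

We first claim that $L^\gamma\dot\omega=0$ implies $\dot t=0$. Evaluate (3.6) on the staircase at $\omega^\circ+\eta\dot\omega$. Each strip has rank at most $r$, whatever the signs of the $t_\ell$. Its observed entries change by $o(\eta)$, so by stability all staircase entries change by $o(\eta)$. Take $i\in K_{o+1}$ and $j\in C_o$ with $u_i^\circ v_j^\circ\ne0$. The expression

$$\mathcal X_{ij}-\mathcal X[i,C_*]\,\mathcal X[R_*,C_*]^{-1}\mathcal X[R_*,j]=t_\ell\,u_iv_j$$

is a smooth function of staircase entries. Hence $\eta\dot t_\ell=o(\eta)$, which proves the claim. So $L^\gamma\dot\omega\mapsto\dot t_\ell$ is a well-defined nonzero linear form on the range of $L^\gamma$.

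Let $\mathcal W$ be the coordinate subspace spanned by the positions $(i_1,j_1)$ and $(i_1,j_3)$ of all hexagons. On the active columns, $\gamma$ enters only through $m_{11}$ and $m_{13}$. Thus $L^\gamma-L^{\gamma'}$ takes values in $\mathcal W$.

At $t=0$, increasing $\pi_2$ and $\pi_3$ of a hexagon at unit rate changes its two entries at the rate $-\chi^\circ(1,1)$. Increasing its $\rho$ changes them at the rate $\chi^\circ(1,2)$. Neither variation changes any other active entry. Hence $\mathcal W\subset L^\gamma\{\dot\omega:\dot t=0\}$ for every $\gamma$. It follows that neither the range of $L^\gamma$ nor the linear form depends on $\gamma$.

Let $d_\ell$ be the vector in this range that represents the form, extended by zero to the passive columns. Since $w_j^\circ=0$, the differential on a passive column is $F_j(\omega^\circ)\dot w_j$, and $\dot w_j$ affects nothing else. Therefore $d_\ell$ lies in the range of the full differential, and (4.2) holds. ∎

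**Lemma 4.4.** *Let $\zeta$ be a random vector in $\mathbb R^\Omega$ with a density. There are a sign vector $\gamma$ and rank-$r$ matrices $X_s$, $s=1,2,\dots$, with $\|P_\Omega X_s-sM^\gamma\|\le1/s$ and the following property. For $R>0$, let $\mathcal A_s$ be the event that (1.1) with $B=P_\Omega X_s+\zeta$ has a stationary point of residual at most $R$. Then*

$$\limsup_{s\to\infty}\mathbb P(\mathcal A_s)\le2^{-N}.$$

*Proof.* Consider the $2^N$ events
$$\mathcal E_\gamma=\{\gamma_\ell\langle d_\ell,\zeta\rangle\ge0\text{ for all }\ell\}.$$
Any two of them intersect in a null set, so we can fix $\gamma$ with $\mathbb P(\mathcal E_\gamma)\le2^{-N}$. Put $X_s=s\mathcal X(\omega)$, with $\omega$ admissible and close enough to $\omega^\circ$. This matrix has rank $r$ by Lemma 4.2.

The events $\mathcal A_s$ are semialgebraic in $\zeta$, hence measurable. By Fatou's lemma, it suffices to show that a value of $\zeta$ lying in infinitely many $\mathcal A_s$ lies in $\mathcal E_\gamma$.

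Fix such a value, and let $Z_s$ be the corresponding stationary points. The vectors $P_\Omega Z_s-sM^\gamma$ are bounded. By Lemma 4.2, for large $s$ we have $Z_s=s\mathcal X(\omega_s)$, with $\omega_s$ admissible and $\omega_s-\omega^\circ=O(1/s)$. Along a subsequence, $\varsigma$ is constant and $s(\omega_s-\omega^\circ)\to\dot\omega$. Admissibility gives $\gamma_\ell\dot t_\ell\ge0$. Writing $\Theta=\Theta^{\gamma,\varsigma}$, we have

$$P_\Omega Z_s-P_\Omega X_s-\zeta\ \longrightarrow\ D\Theta(\omega^\circ)\dot\omega-\zeta.$$

Near $\omega_s$, the map $\mathcal X$ takes values in the rank-$r$ manifold and $\Theta=P_\Omega\mathcal X$. By stationarity, the left side is therefore orthogonal to the range of $D\Theta(\omega_s)$. Since $\Theta$ is $C^1$, the limit is orthogonal to the range of $D\Theta(\omega^\circ)$, and in particular to each $d_\ell$. Now (4.2) gives
$$\gamma_\ell\langle d_\ell,\zeta\rangle=\gamma_\ell\dot t_\ell\ge0$$
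for every $\ell$, as required. ∎

We are now ready to state the main result.

**Theorem 4.5.** *Let $r\ge2$ and $\delta,p_0\in(0,1)$. There is $C=C(r,\delta,p_0)$ such that the following holds. Let each position of $[n]\times[n]$ belong to $\Omega$ independently with probability $p\in[C\log n/n,\,p_0]$. With probability tending to one as $n\to\infty$, the pattern $\Omega$ has this property.*

*For every random vector $\zeta\in\mathbb R^\Omega$ with a density and every $R>0$, there is a deterministic matrix $X^*$ of rank $r$ such that, for $B=P_\Omega X^*+\zeta$, both of the following hold with probability at least $1-\delta$:*

1. *Problem (1.1) has no stationary point of residual at most $\max\{R,\|\zeta\|\}$.*
2. *Problem (1.1) has no minimizer.*

*Proof.* Choose $N$ with $2^{-N}<\delta/2$, and take $C$ from Lemma 3.2. Suppose that $\Omega$ is $N$-layered. Enlarge $R$ so that $\mathbb P(\|\zeta\|>R)\le\delta/2$. By Lemma 4.4, $\mathbb P(\mathcal A_s)\le\delta/2$ for all large $s$. Take $X^*=X_s$ for such an $s$.

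With probability at least $1-\delta$, we have $\|\zeta\|\le R$ and $\mathcal A_s$ fails. This gives assertion 1. A minimizer would be stationary, and its residual would be at most $\|\zeta\|$, which is the residual of $X^*$. This gives assertion 2. ∎

**Remark 4.6.** Every critical point of the factorized objective $\|P_\Omega(UV)-B\|^2$, with inner dimension $r$, yields a stationary point $UV$. So assertion 1 also excludes such critical points. On the same event, any feasible sequence whose residuals stay below the stated bound and whose cluster points are stationary must tend to infinity.

**Remark 4.7.** The order of the quantifiers matters. By Lemmas 2.3 and 2.4, a dense set of rank-$r$ matrices is stable for any layered pattern. If such a matrix is fixed first and the noise is then made small enough, (1.1) has a nonempty compact sublevel set, and hence a minimizer. Theorem 4.5 shows that no positive noise level works for all ground truths.

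## 5. Application to capped robust PCA

In this section, we transfer Theorem 4.5 to (1.2). Put

$$g_1(X)=\sum_i(\sigma_i(X)-\kappa_1)_+,\qquad g_2(Y)=\sum_{i,j}(|Y_{ij}|-\kappa_2)_+,$$

and let $h(X,Y)$ be the quadratic term of (1.2). Then $\Phi=\|X\|_*-g_1(X)+\tau(\|Y\|_1-g_2(Y))+h(X,Y)$. With $E=P_\Omega^*(P_\Omega(X+Y)-B)$, we call $(X,Y)$ *critical* if

$$-E/\lambda\in\partial\|X\|_*-\partial g_1(X),\qquad-E/(\lambda\tau)\in\partial\|Y\|_1-\partial g_2(Y).\tag{5.1}$$

A minimizer of $\Phi$ is critical, since it also minimizes the convex majorant obtained by linearizing $g_1$ and $g_2$ there.

UBAMA [8] chooses $\xi^k\in\partial g_1(X^k)$ and $\eta^k\in\partial g_2(Y^k)$, and computes

$$\begin{aligned}X^{k+1}&=\arg\min_X\ \{\|X\|_*-\langle\xi^k,X\rangle+h(X,Y^k)+\mathscr B_{\psi_k}(X,X^k)\},\\Y^{k+1}&=\arg\min_Y\ \{\tau\|Y\|_1-\tau\langle\eta^k,Y\rangle+h(X^{k+1},Y)+\mathscr B_{\varphi_k}(Y,Y^k)\}.\end{aligned}\tag{5.2}$$

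Here $\mathscr B_\psi(Z,Z')=\psi(Z)-\psi(Z')-\langle\nabla\psi(Z'),Z-Z'\rangle$. We assume that the kernels are $\varrho$-strongly convex and have $L$-Lipschitz gradients, with $\varrho,L>0$ independent of $k$. This covers the kernels used for (1.2) in [8]. The next lemma is the standard descent argument of [8], stated without the boundedness assumption.

**Lemma 5.1.** *Along (5.2), the values $\Phi(X^k,Y^k)$ are nonincreasing, and every cluster point is critical.*

*Proof.* Put $Z^k=(X^k,Y^k)$. Compare each new block with the old one in (5.2), and use the subgradient inequalities for $g_1$ and $g_2$. This gives
$$\Phi(Z^{k+1})\le\Phi(Z^k)-\tfrac\varrho2\|Z^{k+1}-Z^k\|^2.$$
Since $\Phi\ge0$, the steps tend to zero. So do the Bregman terms in the optimality conditions of (5.2). The four convex nonsmooth functions are Lipschitz, so their subdifferentials are bounded and have closed graphs. Passing to the limit along a suitable subsequence gives (5.1). ∎

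**Theorem 5.2.** *In the setting of Theorem 4.5, with probability tending to one, $\Omega$ also has the following property. Let $\lambda,\tau,\kappa_1,\kappa_2>0$ satisfy*

$$n\tau\kappa_2\ge2^{r+2}(r+1)\kappa_1,\tag{5.3}$$

*and put*
$$c_0=\min\{\kappa_1,\ \tau\kappa_2,\ \lambda/2,\ \lambda\tau^2/2\},\qquad\Phi_0=r\kappa_1+c_0.$$
*For every random vector $\zeta\in\mathbb R^\Omega$ with a density, there is a rank-$r$ matrix $X^*$ such that, for $B=P_\Omega X^*+\zeta$, the following hold with probability at least $1-\delta$:*

1. *No critical point satisfies $\Phi<\Phi_0$.*
2. *Every sequence (5.2) that enters $\{\Phi<\Phi_0\}$ satisfies $\|X^k\|\to\infty$.*
3. *If $\|\zeta\|^2<2\lambda c_0$, then $\Phi$ has no minimizer, and every sequence (5.2) started at $(X^*,0)$ satisfies $\|X^k\|\to\infty$.*

*Proof.* Proceed as in the proof of Theorem 4.5, with $R\ge\lambda$ and $X^*=X_s$ for a large $s$. We work on the event that $\|\zeta\|\le R$ and $\mathcal A_s$ fails. Let $(X,Y)$ be any point with $\Phi(X,Y)<\Phi_0$.

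We first show that $\sigma_r(X)>\kappa_1$. Since $\Phi_0\le(r+1)\kappa_1$, condition (5.3) implies that fewer than $2^{-r-2}n$ entries of $Y$ have modulus at least $\kappa_2$. So some set $C'\subset C_0$ of $r|K_0|$ columns contains no such entry. Also, $\|E\|^2<2\lambda\Phi_0$. On the observed part of $K_0\times C'$, the matrix $X$ therefore differs from $sM^\gamma$ by a bounded amount, uniformly in $s$, $\zeta$, $X$ and $Y$.

If $\sigma_r(X)\le\kappa_1$, then $X$ is within $\sqrt n\,\kappa_1$ of a matrix of rank less than $r$. Dividing by $s$ contradicts condition 4 of Assumption 4.1 once $s$ is large. Hence $\sigma_r(X)>\kappa_1$.

The first $r$ singular values thus contribute $r\kappa_1$ to $\Phi$, and all other terms sum to less than $c_0$. It follows that

$$\sigma_{r+1}(X)<\kappa_1,\qquad\max_{i,j}|Y_{ij}|<\kappa_2,\qquad\|E\|<\lambda\min\{1,\tau\}.\tag{5.4}$$

Now suppose that $(X,Y)$ is critical. By (5.4), $\partial g_2(Y)=\{0\}$ and all entries of $E/(\lambda\tau)$ have modulus less than one. The second inclusion in (5.1) forces $Y=0$.

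Let $X=\sum_{i\le r'}\sigma_ia_ib_i^\top$ be a singular value decomposition, where $r'=\operatorname{rank}X$. We use the subdifferential formulas for unitarily invariant functions [12]. Since $\sigma_r>\kappa_1>\sigma_{r+1}$, we have $\partial g_1(X)=\{\sum_{i\le r}a_ib_i^\top\}$. Every element of $\partial\|X\|_*$ has the form $\sum_{i\le r'}a_ib_i^\top+W$, with $X^\top W=0$ and $WX^\top=0$. Therefore

$$-E/\lambda=\sum_{r<i\le r'}a_ib_i^\top+W.$$

The terms on the right are mutually orthogonal, and $\|E\|<\lambda$. Hence $r'=r$ and $E=-\lambda W$. So $X$ is stationary for (1.1) with residual less than $R$, which is excluded. This proves assertion 1.

By Lemma 5.1 and assertion 1, a sequence that enters $\{\Phi<\Phi_0\}$ stays there and has no cluster point. By (5.4), its $Y$-part is bounded. Hence $\|X^k\|\to\infty$, which is assertion 2.

Finally, if $\|\zeta\|^2<2\lambda c_0$, then $\Phi(X^*,0)\le r\kappa_1+\|\zeta\|^2/(2\lambda)<\Phi_0$. Assertion 3 now follows from assertions 1 and 2. ∎

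**Remark 5.3.** For the weight $\tau=1/\sqrt n$ used in [8] and fixed caps, (5.3) holds for all large $n$. For Gaussian noise of small enough variance, $\|\zeta\|^2<2\lambda c_0$ holds with probability at least $1-\delta$. Nonexistence and divergence from the ground truth then occur with probability at least $1-2\delta$. The theorem does not exclude bounded runs whose objective values remain at least $\Phi_0$.

## 6. Conclusions

In this paper, we studied whether random sampling and random noise justify the boundedness assumption in the convergence theory of alternating minimization. Without a condition on the ground truth, they do not. For each fixed rank $r\ge2$ and each sampling rate from $C\log n/n$ to $p_0<1$, almost every pattern admits a ground truth for which least-squares completion has no solution with probability at least $1-\delta$. Under (5.3) and for small noise, capped RPCA behaves in the same way, and UBAMA diverges even from the true matrix.

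Two questions remain open. Our ground truth depends on the pattern, and we do not know how large the failure probability can be for one chosen independently of it. Our argument also gives no bound on the signal-to-noise ratio that the construction needs.
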